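# Sharp Stepsize Conditions for the Weak Convergence of the Extragradient Method for Pseudo-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extragradient method for a solvable variational inequality in a real Hilbert space, whose mapping is pseudo-monotone, $L$-Lipschitz continuous and sequentially weakly continuous on the feasible set. Vuong proved weak convergence when the mapping is pseudo-monotone on the whole space and all stepsizes $\lambda_k$ lie in a compact subinterval of $]0,1/L[$. We replace the latter requirement by a condition on a scalar recursion. It admits some schedules that tend to zero outside an index set of density zero, and some in which every second stepsize exceeds $1/L$. If $\sup_k\lambda_k<1/L$, the condition is necessary and sufficient for weak convergence to a solution on all such problems. No vanishing schedule has this property, although $\lambda_k=1/(2L\sqrt{k+1})$ works for all monotone and all finite-dimensional ones. We also prove almost sure weak convergence for independent, possibly unbounded, random stepsizes satisfying an inequality between their second and fourth moments.

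**Mathematics Subject Classification (2020).** 47J20, 49J40, 65K15.

**Key words:** Variational inequality, extragradient method, pseudo-monotonicity, weak convergence, stepsize condition.

## 1 Introduction

Many optimization, complementarity and equilibrium problems can be written as a variational inequality (VI) [1]. The mapping of the VI is monotone for convex minimization, but in general only pseudo-monotone for pseudoconvex minimization. It is therefore useful to know which guarantees for monotone VIs survive under pseudo-monotonicity.

The extragradient method of Korpelevich [2] is a standard tool for both classes. In finite dimensions it solves pseudo-monotone VIs with an $L$-Lipschitz continuous mapping [1, Chapter 12]. In Hilbert spaces it converges weakly for monotone ones [3, 4]. Answering a question of Khanh [4], Vuong [5, 6] proved weak convergence for every solvable VI whose mapping is pseudo-monotone on the whole space, and sequentially weakly continuous and $L$-Lipschitz continuous on the feasible set. His stepsizes satisfy

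$$0<a\le\lambda_k\le b<1/L\qquad\text{for all }k. \tag{1.1}$$

Later work treated forward-backward-forward methods [7, 8], quasimonotone mappings under extra hypotheses [9, 10], and weak lower semicontinuity of the norm of the mapping in place of weak continuity (see, e.g., [10]). The stepsizes in these results, prescribed or adaptive, stay bounded away from zero. Vanishing stepsizes were used in [11], under strong pseudo-monotonicity. Prescribed schedules with long steps were studied in [12], for unconstrained biaffine min-max problems. To our knowledge, it has not been determined which stepsize sequences are admissible in Vuong's theorem.

This paper answers that question in the range $\sup_k\lambda_k<1/L$, and gives sufficient conditions outside it. Call a finite set of consecutive indices a *block*. In this range, the theorem holds if and only if

> **(B)** $\sum_k\lambda_k=\infty$, and there are $0<a\le b<1/L$ and $T>0$ such that every block $I$ with $\sum_{k\in I}\lambda_k\ge T$ contains an index $k$ with $\lambda_k\in[a,b]$.

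Sufficiency follows from a more general theorem. That theorem allows some stepsizes beyond $1/L$, and it needs pseudo-monotonicity only on the feasible set. For necessity we construct a counterexample for *every* sequence in this range that violates (B). For monotone or finite-dimensional problems, the exact condition in the same range is merely $\sum_k\lambda_k^2=\infty$. Thus, in infinite dimensions, pseudo-monotone VIs admit strictly fewer stepsize sequences than monotone ones. Finally, we extend (1.1) to random stepsizes, which may be arbitrarily short and arbitrarily long.

Sec. 2 collects notation and auxiliary facts. The convergence theorems are in Sec. 3, and the counterexample is in Sec. 4. Sec. 5 states what remains open.

## 2 Preliminaries

Throughout, $K$ is a nonempty, closed and convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. The normal cone at $u\in K$ is $N_K(u)=\{\xi\in H:\langle\xi,v-u\rangle\le0\ \ \forall v\in K\}$. The metric projection $P_K$ is nonexpansive, and for $u\in K$ and $z\in H$,

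$$u=P_K(z)\iff z-u\in N_K(u). \tag{2.1}$$

Given $F:H\to H$, we denote by $\mathrm{Sol}(K,F)$ the set of solutions of $\mathrm{VI}(K,F)$, that is, of points $u^*\in K$ with

$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in K.$$

As in [13], we measure accuracy by the *tangent residual*

$$r(u)=\inf\{\|F(u)+\xi\|:\xi\in N_K(u)\},\qquad u\in K.$$

By the definition of the normal cone,

$$\langle F(u),u-z\rangle\le r(u)\|u-z\|\quad\forall u,z\in K. \tag{2.2}$$

**Definition 2.1** *On a set $C\subset H$, the mapping $F$ is called*

(a) *monotone if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in C$;*

(b) *pseudo-monotone if, for $u,v\in C$, $\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge0$;*

(c) *$L$-Lipschitz continuous if $\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v\in C$;*

(d) *sequentially weakly continuous if $u^n\rightharpoonup u$ in $C$ implies $F(u^n)\rightharpoonup F(u)$.*

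We use two classical facts: the Minty lemma [14, Lemma 2.1] and Opial's argument [15].

**Proposition 2.2** *Let $F$ be continuous and pseudo-monotone on $K$. A point $u^*\in K$ belongs to $\mathrm{Sol}(K,F)$ exactly when $\langle F(v),v-u^*\rangle\ge0$ for all $v\in K$.*

**Proposition 2.3** *Let $C\subset H$ be nonempty and suppose that $\{\|u^k-z\|\}$ converges for each $z\in C$. Then $\{u^k\}$ is bounded and has at most one weak sequential cluster point in $C$.*

Our hypothesis on the problem is the following.

**Assumption (A).** *The mapping $F$ is pseudo-monotone and $L$-Lipschitz continuous on $K$, with $L>0$. The set $\mathrm{Sol}(K,F)$ is nonempty, and at least one of the following holds:*

(A1) *$F$ is sequentially weakly continuous on $K$;*

(A2) *$F$ is continuous and pseudo-monotone on $H$, and $F(u)=0$ whenever $u^n\rightharpoonup u$ in $K$ and $\|F(u^n)\|\to0$;*

(A3) *$F$ is monotone on $K$.*

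The problems of [5] satisfy (A1), which is automatic when $\dim H<\infty$. The last requirement of (A2) holds if $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous. In the next lemma, case (A3) is classical and case (A2) adapts the perturbation argument of [5].

**Lemma 2.4** *Assume* (A). *If $u^n\in K$, $u^n\rightharpoonup\hat u$ and $r(u^n)\to0$, then $\hat u\in\mathrm{Sol}(K,F)$.*

**Proof** We have $\hat u\in K$, and (2.2) gives

$$\limsup_{n\to\infty}\langle F(u^n),u^n-z\rangle\le0\quad\forall z\in K. \tag{2.3}$$

Suppose that $\hat u$ is not a solution. By Proposition 2.2, there is $v\in K$ with $\langle F(v),\hat u-v\rangle>0$.

Assume (A1). Fix $z\in K$ and put $v_t=v+t(z-v)$. For each sufficiently small $t\ge0$ we have $\langle F(v_t),\hat u-v_t\rangle>0$, and so $\langle F(v_t),u^n-v_t\rangle>0$ for large $n$. Pseudo-monotonicity gives $\langle F(u^n),u^n-v_t\rangle\ge0$ for these $n$. By (2.3), $\langle F(u^n),u^n-v_t\rangle\to0$. Subtracting this relation for some $t>0$ from the one for $t=0$ yields $\langle F(u^n),z-v\rangle\to0$. Hence $\langle F(\hat u),z-v\rangle=0$ for every $z\in K$, including $z=\hat u$. Therefore $\langle F(\hat u),z-\hat u\rangle=0$ for all $z\in K$, a contradiction.

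Assume (A2). Since $F$ is continuous at $v$ and $\{u^n\}$ is bounded, there are $\delta>0$ and $n_0$ such that $\langle F(v+h),u^n-v-h\rangle>0$ whenever $\|h\|\le\delta$ and $n\ge n_0$. Pseudo-monotonicity gives $\langle F(u^n),u^n-v-h\rangle\ge0$ for all such $h$ and $n$. Thus $\delta\|F(u^n)\|\le\langle F(u^n),u^n-v\rangle$. By (2.3), $\|F(u^n)\|\to0$, so $F(\hat u)=0$, a contradiction.

Under (A3), the inequality $\langle F(v),u^n-v\rangle\le\langle F(u^n),u^n-v\rangle$ contradicts (2.3). $\square$

## 3 Weak Convergence of the Extragradient Method

We consider Korpelevich's iteration with arbitrary positive stepsizes.

**Extragradient Algorithm**

**Data:** $u^0\in K$ and $\{\lambda_k\}\subset\,]0,+\infty[$.

**Step $k$** $(k=0,1,\dots)$**:** Compute

$$\bar u^k=P_K(u^k-\lambda_kF(u^k)),\qquad u^{k+1}=P_K(u^k-\lambda_kF(\bar u^k)).$$

We omit a stopping test: if $\bar u^k=u^k$, then $u^k$ is a solution and the sequence is constant from then on. Put

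$$\tau_k=L\lambda_k,\qquad w(\tau)=\tau^2(1-\tau^2),\qquad q(\tau)=1+\tau+\tau^2 .$$

For all $\tau>0$,

$$w(\tau)\le\tau,\qquad q(\tau)^2\ge1+2\tau,\qquad q(\tau)\le e^{2\tau}. \tag{3.1}$$

Replacing $(F,\lambda_k)$ by $(F/L,\tau_k)$ does not change the iterates. We may therefore take $L=1$ and $\lambda_k=\tau_k$ in all proofs of this section.

We begin with estimates for a single step. Part (a) below is Korpelevich's inequality, which we need also for long steps. Part (c) goes back to Gafni and Bertsekas [16], and part (d) to Cai, Oikonomou and Zheng [13]. We include the proofs to cover our setting.

**Proposition 3.1** *Let $F$ be pseudo-monotone and $1$-Lipschitz continuous on $K$. For $u\in K$ and $\lambda>0$, put*

$$\bar u=P_K(u-\lambda F(u)),\qquad u^+=P_K(u-\lambda F(\bar u)),\qquad s=s(u,\lambda)=\|u-\bar u\|/\lambda .$$

(a) *For every $u^*\in\mathrm{Sol}(K,F)$, $\ \|u^+-u^*\|^2\le\|u-u^*\|^2-w(\lambda)s^2$.*

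(b) *$s\le r(u)$ and $r(u^+)\le q(\lambda)s$.*

(c) *The function $s(u,\cdot)$ is nonincreasing.*

(d) *If $F$ is monotone on $K$ and $\lambda\le1$, then $r(u^+)\le r(u)$.*

**Proof** (a) From (2.1) and $\langle F(\bar u),\bar u-u^*\rangle\ge0$ we get

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\|u-u^+\|^2+2\lambda\langle F(\bar u),\bar u-u^+\rangle .$$

Again by (2.1),

$$2\lambda\langle F(u),\bar u-u^+\rangle\le2\langle u-\bar u,\bar u-u^+\rangle=\|u-u^+\|^2-\|u-\bar u\|^2-\|\bar u-u^+\|^2 .$$

Moreover, $2\lambda\langle F(\bar u)-F(u),\bar u-u^+\rangle\le\lambda^2\|u-\bar u\|^2+\|\bar u-u^+\|^2$. These three inequalities give (a).

(b) For $\xi\in N_K(u)$ we have $u=P_K(u+\lambda\xi)$, so $\|u-\bar u\|\le\lambda\|F(u)+\xi\|$. Thus $s\le r(u)$. Next, $\|u^+-\bar u\|\le\lambda\|F(u)-F(\bar u)\|\le\lambda^2s$. Since $(u-u^+)/\lambda-F(\bar u)\in N_K(u^+)$,

$$r(u^+)\le\frac{\|u-u^+\|}{\lambda}+\|F(u^+)-F(\bar u)\|\le s+\lambda s+\lambda^2s .$$

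(c) Let $\lambda'>\lambda$, with corresponding $\bar u'$ and $s'$. Put $g=(u-\bar u)/\lambda$ and $g'=(u-\bar u')/\lambda'$. Then $g-F(u)\in N_K(\bar u)$ and $g'-F(u)\in N_K(\bar u')$, so

$$0\le\langle g-g',\lambda'g'-\lambda g\rangle\le(s-s')(\lambda's'-\lambda s).$$

The right-hand side would be negative if $s'>s$.

(d) Put $G=\lambda F$, $x=u-\bar u$ and $y=u-u^+$. Let $\xi\in N_K(u)$, $\bar\xi=x-G(u)\in N_K(\bar u)$ and $\xi^+=y-G(\bar u)\in N_K(u^+)$. Write $g=G(u)+\xi$ and $g^+=G(u^+)+\xi^+$. The inequality

$$\langle\xi,\bar u-u\rangle+\langle\bar\xi,u^+-\bar u\rangle+\langle\xi^+,u-u^+\rangle\le0,$$

together with $\langle G(u)-G(u^+),y\rangle\ge0$, gives $\langle g^+,y\rangle\le\langle g,x\rangle-\langle x,x-y\rangle$. Also $\|g^+-y\|=\|G(u^+)-G(\bar u)\|\le\|x-y\|$. Hence

$$\|g^+\|^2=\|g^+-y\|^2+2\langle g^+,y\rangle-\|y\|^2\le2\langle g,x\rangle-\|x\|^2\le\|g\|^2 .$$

Taking the infimum over $\xi$ gives $\lambda r(u^+)\le\lambda r(u)$. $\square$

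Without monotonicity the residual may increase, but (b) limits its growth. We combine (a) and (b) through the sequence

$$\sigma_0=0,\qquad\sigma_{k+1}=\frac{\sigma_k+w(\tau_k)}{q(\tau_k)^2}, \tag{3.2}$$

which depends only on $L$ and the stepsizes. Our stepsize condition is

> **(S)** $\quad\sum_k\lambda_k=\infty\quad$ and $\quad\liminf_{k\to\infty}\sigma_k>0$.

The main convergence result follows. Potentials that add a weighted residual to the squared distance are familiar for monotone problems (see, e.g., [17]). Here the weight comes from (3.2).

**Theorem 3.2** *Assume* (A) *and* (S). *Then the sequence $\{u^k\}$ of the Extragradient Algorithm converges weakly to a point of $\mathrm{Sol}(K,F)$. Moreover, $r(u^k)\to0$ and $\sum_k\lambda_kr(u^{k+1})^2<\infty$.*

**Proof** Write $r_k=r(u^k)$, $s_k=s(u^k,\lambda_k)$, $w_k=w(\lambda_k)$ and $q_k=q(\lambda_k)$. Define $d_0=0$ and $d_{k+1}=(d_k+\lambda_k)/q_k^2$. By (3.1) and induction,

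$$\sigma_k\le d_k\quad\text{and}\quad0\le d_k\le1/2 .$$

Choose $\epsilon>0$ and $k_0$ with $\sigma_k\ge\epsilon$ for $k\ge k_0$, and put $c_k=\sigma_k-\epsilon d_k$. For $k\ge k_0$,

$$0\le c_k\le1/2,\qquad c_{k+1}q_k^2=c_k+w_k-\epsilon\lambda_k .$$

For these $k$ we also have $w_k>-\sigma_k\ge-1/2$, so that $\lambda_k<2$.

Fix $u^*\in\mathrm{Sol}(K,F)$ and let $V_k=\|u^k-u^*\|^2+c_kr_k^2$. For $k\ge k_0$, Proposition 3.1(a) and (b) give

$$\begin{aligned}V_{k+1}&\le\|u^k-u^*\|^2-w_ks_k^2+c_{k+1}q_k^2s_k^2\\&=\|u^k-u^*\|^2+c_ks_k^2-\epsilon\lambda_ks_k^2\\&\le V_k-\epsilon\lambda_ks_k^2 .\end{aligned}$$

Thus $\{V_k\}$ converges and $\sum_k\lambda_ks_k^2<\infty$. Since $r_{k+1}\le7s_k$ for $k\ge k_0$, the series in the statement converges.

We next show that $r_n\to0$. For large $n$, let $m=m(n)$ be the largest index with $\sum_{k=m}^{n-1}\lambda_k\ge1$. Since $\sum_k\lambda_k=\infty$, we have $m(n)\to\infty$. Hence this sum is at most $3$ for large $n$. By Proposition 3.1(b) and (3.1),

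$$r_n\le q_{n-1}\cdots q_k\,s_k\le e^6s_k\qquad(m\le k<n).$$

Consequently,

$$r_n^2\le e^{12}\sum_{k=m(n)}^{n-1}\lambda_ks_k^2\to0 .$$

It follows that $\|u^k-u^*\|^2=V_k-c_kr_k^2$ converges for every $u^*\in\mathrm{Sol}(K,F)$. By Lemma 2.4, all weak sequential cluster points of $\{u^k\}$ are solutions. By Proposition 2.3, the sequence is bounded and has only one such point, to which it therefore converges weakly. $\square$

**Corollary 3.3** *If $\lambda_k\le1/L$ for all $k$, then* (B) *implies* (S). *Under* (A), *the conclusions of Theorem 3.2 therefore hold for such stepsizes.*

**Proof** For large $n$, take the shortest block $\{m,\dots,n-1\}$ whose stepsizes sum to at least $T$. Its sum is at most $T+1$, and it contains an index with stepsize in $[a,b]$. Since $w\ge0$ on $]0,1]$,

$$\sigma_n=\sum_{k<n}w(\lambda_k)\prod_{i=k}^{n-1}q(\lambda_i)^{-2}\ge a^2(1-b^2)e^{-4(T+1)} .\qquad\square$$

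Under the upper bound in (1.1), this result cannot be improved.

**Theorem 3.4** *Let $L>0$ and let $\{\lambda_k\}$ be positive with $\sup_k\lambda_k<1/L$. The following are equivalent.*

(i) *Condition* (B) *holds.*

(ii) *Condition* (S) *holds.*

(iii) *For every problem satisfying* (A) *and every $u^0\in K$, the sequence $\{u^k\}$ converges weakly to a solution.*

(iv) *The same conclusion holds for every solvable problem in $\ell_2$ with $F$ pseudo-monotone and sequentially weakly continuous on $\ell_2$ and $L$-Lipschitz continuous on $K$.*

**Proof** Corollary 3.3 and Theorem 3.2 give (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is clear.

Suppose that (i) fails. If $\sum_k\lambda_k<\infty$, take $K=\ell_2$, $F(u)=u$ and $u^0\ne0$. Then $u^{k+1}=(1-\lambda_k+\lambda_k^2)u^k$. The iterates converge to a nonzero multiple of $u^0$, whereas the only solution is $0$.

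If $\sum_k\lambda_k=\infty$, use the failure of (B) with $b=\sup_k\lambda_k$. For all $a,T>0$ it provides a block whose stepsizes are smaller than $a$ and sum to at least $T$. Theorem 4.1 below then shows that (iv) fails. $\square$

**Remark 3.5** Condition (1.1) implies (B), so Theorem 3.2 contains the theorem of [5]. Here are two schedules that satisfy (S) but not (1.1).

(a) Let $\tau_k=1/2$ if $k$ is a power of $2$, and $\tau_k=1/(2k+2)$ otherwise. Then (B) holds with $a=b=1/(2L)$ and $T=1/L$. Outside an index set of density zero, the stepsizes tend to zero.

(b) Let $\tau_{2j}=1/2$ and $\tau_{2j+1}=41/40$. If $\sigma_{2j}\ge0$, then $\sigma_{2j+1}\ge3/49>0.06$. As $w(41/40)>-0.054$ and $q(41/40)^2<10$, we get $\sigma_{2j+2}>0.0006$. So (S) holds, although every second stepsize exceeds $1/L$ by a fixed amount.

Condition (S) forces the stepsizes to be bounded. Random stepsizes need not be bounded, because it suffices that $w(\tau_k)$ be uniformly positive in the mean.

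**Theorem 3.6** *Assume* (A) *and fix $u^0\in K$. Let the $\lambda_k$ be independent positive random variables with finite fourth moments, such that*

$$\delta:=\inf_k\mathbb E\left[\tau_k^2-\tau_k^4\right]>0 .$$

*Then, almost surely, $\{u^k\}$ converges weakly to a point of $\mathrm{Sol}(K,F)$.*

**Proof** Put $\rho_k=s(u^k,1)$. By Proposition 3.1(c), $s(u^k,\lambda)\ge\rho_k$ when $\lambda\le1$, in which case $w(\lambda)\ge0$. When $\lambda\ge1$, both inequalities are reversed. In either case Proposition 3.1(a) gives

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-w(\lambda_k)\rho_k^2\qquad\forall u^*\in\mathrm{Sol}(K,F). \tag{3.3}$$

Fix one solution $u^*$. From $u^*=P_K(u^*-F(u^*))$ we get $\rho_k\le3\|u^k-u^*\|$. The point $u^k$ is a continuous function of $\lambda_0,\dots,\lambda_{k-1}$, and so is independent of $\lambda_k$. By induction all terms of (3.3) are integrable, and

$$\mathbb E\|u^{k+1}-u^*\|^2\le\mathbb E\|u^k-u^*\|^2-\delta\,\mathbb E\rho_k^2 .$$

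Hence $\sum_k\mathbb E\rho_k^2<\infty$. Also $\mathbb E\lambda_k^4\le\mathbb E\lambda_k^2\le(\mathbb E\lambda_k^4)^{1/2}$, so $\mathbb E\lambda_k^4\le1$. By independence, $\sum_k(1+\lambda_k^4)\rho_k^2$ has finite mean and is almost surely finite.

Fix an outcome for which this sum is finite. Since $-w(\lambda_k)\le\lambda_k^4$, (3.3) shows that $\{\|u^k-u^*\|\}$ converges for every solution $u^*$. The points $v^k=P_K(u^k-F(u^k))$ satisfy $\|u^k-v^k\|=\rho_k\to0$. By (2.1), $r(v^k)\le2\rho_k$. Lemma 2.4, applied to subsequences of $\{v^k\}$, shows that all weak sequential cluster points of $\{u^k\}$ are solutions. Proposition 2.3 completes the proof. $\square$

For instance, the $\tau_k$ may be uniformly distributed on $]0,c[$ with $c<\sqrt{5/3}$, or exponentially distributed with a common mean smaller than $1/\sqrt{12}$.

We return to deterministic stepsizes. A weaker condition than (B) suffices for weighted means, for monotone problems and in finite dimensions. The last two cases follow quickly from known estimates, and we record them for comparison with Theorem 3.4.

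**Theorem 3.7** *Let $0<\lambda_k\le1/L$ for all $k$, and put $w_k=w(\tau_k)$.*

(a) *Assume* (A) *and $\sum_kw_k=\infty$. Then there is $\hat u\in\mathrm{Sol}(K,F)$ such that*

$$\frac{\sum_{k\le n}w_ku^{k+1}}{\sum_{k\le n}w_k}\rightharpoonup\hat u .$$

*If $F$ is monotone on $K$ or $\dim H<\infty$, then also $u^k\rightharpoonup\hat u$.*

(b) *If $\sum_kw_k<\infty$, there are a monotone problem in $\mathbb R^2$ satisfying* (A) *and a starting point for which $\{u^k\}$ does not converge to a solution.*

**Proof** (a) By Proposition 3.1(a) and (b), the distance from $u^k$ to each solution is nonincreasing, and

$$\sum_kw_k\,r(u^{k+1})^2<\infty . \tag{3.4}$$

Thus $\liminf_kr(u^k)=0$. By Lemma 2.4 and Proposition 2.3, all subsequences along which the residual tends to zero converge weakly to the same solution $\hat u$.

Let $z\in H$, $\delta>0$ and $E=\{k:|\langle u^{k+1}-\hat u,z\rangle|>\delta\}$. Apart from finitely many indices, $r(u^{k+1})$ is bounded away from zero on $E$. By (3.4), $\sum_{k\in E}w_k<\infty$. Since $\{u^k\}$ is bounded and $\sum_kw_k=\infty$, the weighted means converge weakly to $\hat u$.

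If $F$ is monotone, Proposition 3.1(d) gives $r(u^k)\to0$, so $u^k\rightharpoonup\hat u$. If $\dim H<\infty$, the nonincreasing sequence $\{\|u^k-\hat u\|\}$ has a subsequence tending to zero, so $u^k\to\hat u$.

(b) Take $K=\mathbb R^2$, $F(u_1,u_2)=(u_2,-u_1)$ and $u^0\ne0$. The only solution is $0$, and $\|u^{k+1}\|^2=(1-w_k)\|u^k\|^2$ with $0\le w_k\le1/4$. Hence $\|u^k\|$ has a positive limit. $\square$

## 4 An Example Showing Sharpness

We now construct the example used in the proof of Theorem 3.4.

**Theorem 4.1** *Let $L>0$ and let $\{\lambda_k\}$ be positive and bounded. Suppose that for all $a,T>0$ there is a block $I$ with $\max_{k\in I}\lambda_k<a$ and $\sum_{k\in I}\lambda_k\ge T$. Let $K$ be the closed ball of radius $2$ about the origin of $\ell_2$. Then there are $F:\ell_2\to\ell_2$ and $u^0\in K$ such that*

(a) *$F$ is pseudo-monotone and sequentially weakly continuous on $\ell_2$, is $L$-Lipschitz continuous on $K$, and $\mathrm{Sol}(K,F)=\{0\}$;*

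(b) *the sequence $\{u^k\}$ of the Extragradient Algorithm does not converge weakly.*

The mapping will be a skew linear operator multiplied by a scalar speed. One orbit of the linear flow alternately comes weakly close to $0$ and moves away again. We choose the speed so that the iterates wait, weakly close to $0$, until a long block of short steps begins. During that block they follow the orbit to the next waiting place with very little error.

**Proof** The hypothesis implies $\sum_k\lambda_k=\infty$. Fix $\kappa\in\,]0,L/3]$ such that $h_k:=\kappa\lambda_k\le1/10$ for all $k$. For all $T,\eta>0$, there are blocks $I$ starting arbitrarily late with

$$\sum_{k\in I}h_k\ge T,\qquad\sum_{k\in I}h_k^2\le\eta . \tag{4.1}$$

Indeed, given $n$ and $a>0$, take a block on which $h_k<a$ and whose $h_k$ sum to at least $T+\sum_{k<n}h_k$. Delete its indices below $n$, and shorten it until its sum lies in $[T,T+a]$. The sum of squares is then at most $a(T+a)$, which is at most $\eta$ for small $a$.

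*Step 1: The space and the orbit.* Let $\nu$ be the distribution of $\sum_{n\ge1}\zeta_n2^{-n^2}$, where the $\zeta_n$ are independent and uniform on $\{0,1\}$. Let $\mu$ be the average of $\nu$ and Lebesgue measure on $[0,1]$. It is a probability measure without atoms. We work in $H=L^2(\mu;\mathbb C)$ with the real inner product $\langle u,v\rangle=\mathrm{Re}\int u\overline v\,d\mu$. This real Hilbert space is isometrically isomorphic to $\ell_2$. Put

$$(Ju)(\omega)=\mathrm i\omega u(\omega),\qquad e_t(\omega)=e^{\mathrm it\omega}\quad(t\in\mathbb R).$$

The operator $J$ is skew and injective, $\|J\|\le1$, and $e_{t+t'}=\exp(t'J)e_t$. We have $\|e_t\|=1$, $\|e_t-e_{t'}\|\le|t-t'|$ and $\langle e_t,e_{t'}\rangle=C(t-t')$, where $C(t)=\int\cos(t\omega)\,d\mu$. Moreover,

$$C(t)\le\frac12+\frac{\sin t}{2t}\le\frac35\qquad(|t|\ge5). \tag{4.2}$$

Let $p_n=2\pi\,2^{n^2}$. For $\nu$-almost every $\omega$ we have $p_n\omega\in2\pi\mathbb Z+[0,2\pi4^{-n}]$. Since $\sin p_n=0$, it follows that

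$$C(p_n)\to1/2 . \tag{4.3}$$

Define

$$\|u\|_0=\sup_{n\ge0}\Big|\int\omega^nu(\omega)\,d\mu\Big| .$$

Polynomials are dense in $H$, so this is a norm. It satisfies $\|u\|_0\le\|u\|$ and $\|Ju\|_0\le\|u\|_0$. By density and because $\omega^n\to0$ in $H$, a bounded sequence converges weakly if and only if it converges to the same limit in $\|\cdot\|_0$.

Wiener's theorem [18, Chapter VI] states that a finite measure $m$ on $\mathbb R$ without atoms satisfies $\frac1{2R}\int_{-R}^R|\hat m(t)|^2dt\to0$ as $R\to\infty$. Apply it to the measures $\omega^n\mu$, $0\le n\le M$. It gives arbitrarily large $t$ for which all the integrals $\int\omega^ne_t\,d\mu$, $n\le M$, are as small as we please. For $n>M$, their moduli are at most $\int\omega^Md\mu$, which tends to $0$ as $M\to\infty$. Hence $\liminf_{t\to\infty}\|e_t\|_0=0$.

Let $\eta_j=2^{-j}/100$ for $j\ge1$. Since $\|e_{t+t'}\|_0\le e^{|t'|}\|e_t\|_0$, we can choose numbers $t_j$ with $t_{j+1}\ge t_j+11$ and

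$$\|e_t\|_0\le\eta_j/2\qquad\forall t\in Z_j:=[t_j-5,t_j+5]. \tag{4.4}$$

*Step 2: The mapping.* For a parameter sequence $\varepsilon=(\varepsilon_j)_{j\ge1}$ in $[0,1]$, define

$$\psi_j(u)=\max\Big\{\varepsilon_j,\ \|u\|_0-\eta_j,\ \tfrac45-\langle u,e_{t_j}\rangle\Big\},$$

$$\varphi(u)=\min\Big\{\tfrac1{10},\ \|u\|_0,\ \inf_j\psi_j(u)\Big\},\qquad F(u)=-\kappa\varphi(u)Ju .$$

The function $\varphi$ takes values in $[0,1/10]$ and is $1$-Lipschitz continuous in $u$ and in each $\varepsilon_j$. Hence $F$ is Lipschitz continuous on $K$ with constant $\kappa(2+1/10)\le L$.

Restricting the infimum to $j\le M$ gives a sequentially weakly continuous function $\varphi_M$. Since $\psi_j\ge\|\cdot\|_0-\eta_j$, we have $0\le\varphi_M-\varphi\le\eta_M$. Thus $\varphi$ is sequentially weakly continuous on $H$, and so is $F$.

Suppose that all $\varepsilon_j$ are positive, and let $u\ne0$. Then each $\psi_j(u)$ is positive, and $\psi_j(u)\ge\|u\|_0/2$ for large $j$. Hence $\varphi(u)>0$. As $J$ is skew, for all $u,v\in H$,

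$$\langle F(u),v-u\rangle=-\kappa\varphi(u)\langle Ju,v\rangle,\qquad\langle F(v),v-u\rangle=-\kappa\varphi(v)\langle Ju,v\rangle .$$

If the first quantity is nonnegative, then $\langle Ju,v\rangle\le0$ (also when $u=0$), so the second is nonnegative. Thus $F$ is pseudo-monotone on $H$. The origin is a solution, and testing with $v=Ju\in K$ shows that no $u\in K\setminus\{0\}$ is one. This proves (a) for every positive sequence $\varepsilon$.

We again allow $\varepsilon_j=0$, and record how $\varphi$ behaves near the orbit. Put

$$U(t)=\Big\{u:\ \|u-e_t\|\le\tfrac1{10},\ \ \|u-e_t\|_0\le\tfrac1{10}\|e_t\|_0\Big\}\subset K,$$

$$v_j=\min\Big\{\tfrac1{10},\ \tfrac12\min_{t_j\le t\le t_{j+1}}\|e_t\|_0\Big\}>0 .$$

For $u\in U(t)$ we have $\frac12\|e_t\|_0\le\|u\|_0\le2\|e_t\|_0$. Together with (4.2) and (4.4), this gives the following properties of such $u$.

- (P1) If $|t-t_j|\ge5$, then $\psi_j(u)\ge\frac45-\frac35-\frac1{10}=\frac1{10}$, whatever the value of $\varepsilon_j$.
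- (P2) If $t\in Z_j$, then $\varphi(u)\le\|u\|_0\le\eta_j$.
- (P3) If $|t-t_j|\le1/100$ and $\varepsilon_j=0$, then $\varphi(u)=0$. Indeed, $\|u\|_0\le\eta_j$ and $\langle u,e_{t_j}\rangle\ge89/100$.
- (P4) If $t_j+5\le t\le t_{j+1}-5$, then $\varphi(u)\ge v_j$, by (P1).

*Step 3: Comparison of the iterates with the orbit.* Starting from $u^0=e_{t_1}$ and $\theta_0=t_1$, consider the iteration without projections:

$$\begin{aligned}\alpha_k&=h_k\varphi(u^k),&\bar u^k&=u^k+\alpha_kJu^k,\\ \beta_k&=h_k\varphi(\bar u^k),&u^{k+1}&=u^k+\beta_kJ\bar u^k,\qquad\theta_{k+1}=\theta_k+\beta_k .\end{aligned} \tag{4.5}$$

Put $\gamma_k=\max\{\alpha_k,\beta_k\}\le h_k/10\le1/100$ and $D_k=\sum_{l<k}\gamma_l\beta_l$. We claim that

$$D_k\le1/50\quad\Longrightarrow\quad u^k,\bar u^k\in U(\theta_k). \tag{4.6}$$

Indeed, $u^k=B_ke_{\theta_k}$, where $B_k=\prod_{l<k}(\mathrm{Id}+R_l)$ and

$$R_l=\big(\mathrm{Id}+\beta_lJ+\alpha_l\beta_lJ^2-\exp(\beta_lJ)\big)\exp(-\beta_lJ).$$

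The operator $J$ has norm at most $1$ for both $\|\cdot\|$ and $\|\cdot\|_0$. In both operator norms, $R_l$ is therefore bounded by

$$e^{\beta_l}\big(\alpha_l\beta_l+e^{\beta_l}-1-\beta_l\big)\le2\gamma_l\beta_l .$$

Hence, in both norms, $B_k$ and $(\mathrm{Id}+\alpha_kJ)B_k$ differ from the identity by at most $1.01\,e^{2D_k}-1$. This is less than $1/10$ if $D_k\le1/50$, which proves (4.6).

Call a block *$j$-suitable* if it satisfies (4.1) with $T=(t_{j+1}-t_j)/v_j$ and $\eta=\eta_j$. This notion does not depend on $\varepsilon$. Say that $\varepsilon$ is *tuned at $j$* if there is a $j$-suitable block $I_j$ whose first index $n_j$ satisfies $\theta_{n_j}=t_j+5$.

**Claim.** *If $\varepsilon$ is tuned at every $i<j$, then $u^k,\bar u^k\in U(\theta_k)$ for all $k$ with $\theta_k\le t_j+5$.*

We use induction on $k$. Let $\theta_k\le t_j+5$. Since $\{\theta_l\}$ is nondecreasing, we may assume $u^l,\bar u^l\in U(\theta_l)$ for all $l<k$. Each such $\theta_l$ lies in some $Z_i$ with $i\le j$, or in a gap $]t_i+5,t_{i+1}-5[$ with $i<j$.

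The indices $l<k$ with $\theta_l\in Z_i$ satisfy $\gamma_l\le\eta_i/10$ by (P2), and their $\beta_l$ sum to at most $10+1/100$. They contribute at most $1.001\,\eta_i$ to $D_k$.

Now let $l<k$ with $\theta_l$ in the $i$-th gap. Then $l>n_i$. If $l$ lay beyond $I_i$, property (P4) would apply at every index of $I_i$. This would give

$$\theta_l\ge t_i+5+v_i\sum_{m\in I_i}h_m\ge t_{i+1}+5,$$

which is false. So $l\in I_i$, and these indices contribute at most $\sum_{l\in I_i}h_l^2/100\le\eta_i/100$.

Altogether $D_k\le2\sum_i\eta_i=1/50$, and (4.6) proves the Claim.

*Step 4: Choice of the parameters.* We choose $\varepsilon_1,\varepsilon_2,\ldots\in\,]0,1[$ successively, so that every parameter sequence beginning with $\varepsilon_1,\dots,\varepsilon_j$ is tuned at $1,\dots,j$. Suppose this has been done up to $j-1$, where $j\ge1$. Temporarily set $\varepsilon_i=1$ for $i>j$, and let $\varepsilon_j$ vary in $[0,1]$. The Claim applies to all these sequences.

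If $\varepsilon_j=0$, then $\theta_k\le t_j+1/100$ for all $k$. Indeed, $\theta_0\le t_j$, the increments are at most $1/100$, and (P3) gives $\beta_k=0$ whenever $t_j\le\theta_k\le t_j+1/100$.

If $\varepsilon_j=1$, then as long as $\theta_k\le t_j+5$,

$$\beta_k\ge h_k\min\Big\{\tfrac1{10},\ \varepsilon_1,\dots,\varepsilon_{j-1},\ \tfrac12\min_{t_1\le t\le t_j+5}\|e_t\|_0\Big\}.$$

The minimum is positive and $\sum_kh_k=\infty$. Hence $\theta_k>t_j+5$ for all large $k$.

By (4.1), we can choose a $j$-suitable block whose first index $n_j$ is that large. The number $\theta_{n_j}$ depends continuously on $\varepsilon_j$, since it results from finitely many steps of (4.5). It is smaller than $t_j+5$ for $\varepsilon_j=0$ and larger for $\varepsilon_j=1$. We fix $\varepsilon_j\in\,]0,1[$ with $\theta_{n_j}=t_j+5$.

By the Claim and (P1), $\psi_i(u^k)\ge1/10$ and $\psi_i(\bar u^k)\ge1/10$ for all $k\le n_j$ and $i>j$, regardless of $\varepsilon_i$. Changing the parameters $\varepsilon_i$, $i>j$, therefore leaves (4.5) unchanged up to index $n_j$. This completes the induction.

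*Step 5: Failure of weak convergence.* The resulting sequence $\varepsilon$ is positive and tuned at every $j$. In particular, (a) holds. By the Claim, $u^k,\bar u^k\in U(\theta_k)\subset K$ for all $k$. Hence (4.5) is exactly the Extragradient Algorithm for $\mathrm{VI}(K,F)$.

By (P2), $\|u^{n_j}\|_0\le\eta_j$, so $u^{n_j}\rightharpoonup0$. On the other hand, $\theta_k\to\infty$ with increments at most $1/100$. For each large $n$ there is thus an index $k_n$ with $|\theta_{k_n}-p_n|\le1/100$, and $k_n\to\infty$. By (4.3),

$$\liminf_{n\to\infty}\langle u^{k_n},e_0\rangle\ge\frac12-\frac1{10}-\frac1{100}>0 .$$

Therefore $\{u^k\}$ does not converge weakly. $\square$

**Remark 4.2** Theorem 4.1 covers every sequence with $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. These are the stepsizes for which Khanh [11] obtained strong convergence under strong pseudo-monotonicity. None of them guarantees even weak convergence under the hypotheses of [5]. In contrast, Theorem 3.7 shows that $\lambda_k=1/(2L\sqrt{k+1})$ gives weak convergence for every monotone and every finite-dimensional problem satisfying (A).

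**Remark 4.3** Let the $\lambda_k$ be independent and uniform on $]0,1/(2L)[$. By the Borel–Cantelli lemma, almost every realization contains arbitrarily long runs in $[a/2,a[$ for each small rational $a>0$. It then satisfies the hypothesis of Theorem 4.1. So the exceptional null set in Theorem 3.6 cannot be chosen independently of the problem.

## 5 Conclusions

Under Assumption (A), the extragradient method converges weakly for all stepsizes satisfying (S). It does so almost surely for independent random stepsizes satisfying the moment condition of Theorem 3.6. Among sequences with $\sup_k\lambda_k<1/L$, the block condition (B) describes exactly those for which Vuong's theorem is true.

We have not proved that (S) is necessary outside this range. For example, let $\lambda_k$ increase to $1/L$ with $\sum_k(1-L\lambda_k)=\infty$. Theorem 3.7 then gives weak convergence of the weighted means. Weak convergence of the iterates themselves remains open in this case for infinite-dimensional pseudo-monotone problems.
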